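# The Exact Worst-Case Convergence Factor of a Modified LS Method on Quadratics after One Small Line Search Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Liu–Storey (MLS) method of Liu and Du terminates finitely on strictly convex quadratics if every line search is exact. We allow an arbitrarily small error in the first step length and keep all later steps exact. For every condition number $\kappa>1$ we construct a quadratic and a run whose gradients decrease with the limiting factor
$$q(\kappa)=\frac{4(\kappa-1)}{3(\kappa+1)+\sqrt{\kappa^2+34\kappa+1}}=1-\frac6\kappa+O(\kappa^{-2}).$$
Thus the $\sqrt\kappa$ acceleration can be lost completely. The dimension depends on the error tolerance, but for fixed parameters and scaling it stays bounded as $\kappa\to\infty$. We also prove that, for a sufficiently small tolerance, no quadratic in any dimension gives a larger asymptotic factor.

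## 1. Introduction

Consider the unconstrained problem
$$\min_{x\in R^n}f(x),\tag{1.1}$$
and write $g_k=\nabla f(x_k)$. A conjugate gradient method has the form
$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k.\tag{1.2}$$
Liu and Storey [1] chose $\beta_{k+1}=-g_{k+1}^T(g_{k+1}-g_k)/g_k^Td_k$. Yu et al. [2] introduced absolute values into this formula, and Liu and Du [3] added a term of Dai–Liao type [4]. The result is the MLS parameter
$$\beta_{k+1}=\max\left\{0,\ \frac{\|g_{k+1}\|^2-|g_{k+1}^Tg_k|-\nu g_{k+1}^Ts_k}{u|g_{k+1}^Td_k|-g_k^Td_k}\right\},\qquad u\ge1,\quad\nu\ge0.\tag{1.3}$$
The case $\nu=0$ is the formula of [2]. Under the strong Wolfe line search, [3] proves sufficient descent, and also $g_k\to0$ for uniformly convex functions with Lipschitz gradient. No rate is given there.

On a strictly convex quadratic with exact steps, (1.3) gives the linear conjugate gradient method [5]. One might therefore expect that nearly exact steps give nearly the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

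Perturbations of the classical methods have a long history. Crowder and Wolfe [6] and Powell [7] showed that a wrong initial direction can replace termination by linear convergence. Greenbaum [8] showed that slightly perturbed recurrences behave like exact ones for a matrix with nearby eigenvalues. Knyazev and Lashuk [9] obtained the steepest descent rate by changing the preconditioner at every step. Das Gupta et al. [10] computed nonquadratic examples on which a few conjugate gradient steps do no better than the worst case of steepest descent. To our knowledge, the effect of one arbitrarily small error on (1.3) has not been determined.

To state the results, put $\omega=(\kappa-1)/(\kappa+1)$. For $0\le\rho\le1$ let $q_\rho(\kappa)$ be the root in $(0,1)$ of
$$(1+\rho)q=\omega(1+\rho q^2).\tag{1.4}$$
This root decreases strictly with $\rho$, from the steepest descent factor $q_0=\omega$ to the Chebyshev factor $q_1$. The factor in the abstract is $q(\kappa)=q_{1/2}(\kappa)$.

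Suppose that $f$ is quadratic, that the first step has error at most $\eta>0$ in the sense of (2.1) below, and that all later steps are exact. We prove the following.

* However small $\eta$ is, the factor $q(\kappa)$ occurs in some dimension (Theorem 3.4). For fixed $\eta$, parameters and scaling, that run needs about $(\kappa/12)\ln(1/\epsilon)$ iterations to reduce $f-\min f$ by a factor $\epsilon$ when $\kappa$ is large.
* If $\eta$ is below a threshold independent of the dimension, no larger asymptotic factor occurs (Theorem 4.5).
* If $|g_{k+1}^Tg_k|$ is replaced by $\max\{0,g_{k+1}^Tg_k\}$, the factor is at most $q_1(\kappa)+o(1)$ as $\eta\to0$ (Theorem 4.6).

The factor $q(\kappa)$ also occurs with all steps exact, on smooth functions whose Hessians are arbitrarily close to a constant matrix (Corollary 3.5). The examples use carefully chosen starting data, and we make no claim about typical runs.

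## 2. The Loss of Orthogonality in the MLS Method

**Assumption Q.** (i) $f(x)=\frac12x^TAx$, where $A$ is symmetric with eigenvalues in $[t,M]$, $0<t<M$. We write $\kappa=M/t$.

(ii) For $k\ge2$ the step is exact, that is, $g_{k+1}^Td_k=0$. For some $\eta\in[0,1)$, the first step satisfies
$$|g_2^Td_1|\le\eta\|d_1\|\min\{\|g_1\|,\|g_2\|\}.\tag{2.1}$$

Condition (2.1) says that the relative error of $\alpha_1$ and the cosine between $g_2$ and $d_1$ are both at most $\eta$ in modulus. If $\eta\le\min\{\sigma,1-2\delta\}$, every step satisfies the strong Wolfe conditions
$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad|g_{k+1}^Td_k|\le-\sigma g_k^Td_k.$$
Hence, for each choice of $\delta$ and $\sigma$ in [3], our runs are admissible once $\eta$ is small. All directions are descent directions. A run *terminates* if some $g_k$ vanishes.

For $k\ge2$ put
$$\gamma_k=\|g_k\|^2,\qquad w_k=\frac{d_k}{-g_k^Td_k},\qquad\Delta_k=\frac1{w_k^TAw_k},\qquad E_k=-\frac{g_{k+1}^Tg_k}{\Delta_k}.$$
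Then $g_k^Tw_k=-1$, $g_{k+1}^Tw_k=0$, and
$$g_{k+1}=g_k+\Delta_kAw_k,\qquad w_{k+1}=\rho_kw_k-\frac{g_{k+1}}{\gamma_{k+1}},\tag{2.2}$$
where $\rho_k=\max\{0,1-|g_{k+1}^Tg_k|/\gamma_{k+1}\}$. The linear conjugate gradient method has $\rho_k=1$ and $E_k=0$.

**Theorem 2.1.** *Suppose that Assumption Q holds and that the MLS run does not terminate. Then $0<\rho_k\le1$ and $E_k\le M/4$ for $k\ge2$, and one of the following holds:*

*(a) $\rho_k=1$ for all large $k$;*

*(b) $E_k>0$ and $E_{k+1}=2\rho_kE_k$ for all $k\ge2$.*

*Proof.* By (2.2), $g_{k+1}=\gamma_{k+1}(\rho_kw_k-w_{k+1})$. Hence
$$g_{k+2}^Tg_{k+1}=\gamma_{k+1}\rho_k\Delta_{k+1}w_{k+1}^TAw_k,\qquad\Delta_kw_{k+1}^TAw_k=\rho_k-1-\frac{\Delta_kE_k}{\gamma_{k+1}}.$$
For any choice of $\rho_k$ it follows that
$$E_{k+1}=\rho_k\left(E_k+(1-\rho_k)\frac{\gamma_{k+1}}{\Delta_k}\right).\tag{2.3}$$
For the MLS method this is $E_{k+1}=\rho_k(E_k+|E_k|)$.

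If $E_k\le0$ or $\rho_k=0$, then $E_i=0$ and $\rho_i=1$ for all $i>k$. When $\rho_k=0$, the run continues as the linear conjugate gradient method started at $x_{k+1}$ and terminates, which is excluded. This proves the alternative. Finally,
$$4\Delta_kE_k\le\|g_{k+1}-g_k\|^2=\Delta_k^2\|Aw_k\|^2\le M\Delta_k.\qquad\square$$

In case (b), the error $E_k$ nearly doubles at each step while $\rho_k$ is near $1$. Since $E_k$ is bounded, $\rho_2\cdots\rho_k=O(2^{-k})$. This explains the value $\rho=1/2$ in (1.4).

## 3. The Lower Bound

Dividing both $f$ and $\nu$ by $(t+M)/2$ leaves the iterates unchanged, so in the proofs of this section $t+M=2$. For $0<p\le1$ define
$$\lambda^\pm(p)=1\pm\frac{3p}{2+p^2},\qquad z^\pm(p)=\frac{2+p^2}{2\pm p},\qquad\varphi(\lambda,z)=\frac z{1-\lambda z}.$$
Then $1-\lambda^\pm(p)z^\pm(p)=\mp p$. With $q=q(\kappa)$ we have $t=\lambda^-(q)$ and $M=\lambda^+(q)$.

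We first find a planar zigzag with factor $p$ for the eigenvalues $\lambda^\pm(p)$, analogous to that of steepest descent [11]. For small $p$, one small error suffices to enter it. We then add eigenvalues so that exact steps carry the run along these zigzags up to $p=q$. The last argument adapts the idea of shadowing in hyperbolic dynamics [12].

For vectors $g,s$ with $g^Ts=0$, put
$$b=\frac{2\|g\|^2-g^TAs}{s^TAs},\qquad\hat\alpha=\frac{\|g\|^2}{(g-bs)^TA(g-bs)},\qquad\hat m=\hat\alpha b.\tag{3.1}$$
Suppose that $(g,s)=(g_k,s_{k-1})$ and
$$\|g\|^2<g^TAs<2\|g\|^2.\tag{3.2}$$
Since $g_{k-1}=g-As$, formula (1.3) shows that the next exact MLS step is $s_k=-\hat\alpha g_k+\hat ms_{k-1}$.

Let $A=\operatorname{diag}(\lambda^-(p),\lambda^+(p))$. We describe an exact step by the pair $z=(z^-,z^+)$ with $s_{k-1}^\pm=-z^\pm g_{k-1}^\pm$. Then $s^\pm=-\varphi(\lambda^\pm,z^\pm)g^\pm$, and $g^Ts=0$ determines $(g^+/g^-)^2$. Thus (3.1) depends only on $p$ and $z$, and the next step is described by
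$$\Phi_p(z)^\pm=\hat\alpha+\hat m\,\varphi(\lambda^\pm,z^\pm).$$

**Lemma 3.1.** *Let $0<p\le1$. Near $z=z(p)$, the map $\Phi_p(z)$ is smooth in $(p,z)$ and (3.2) holds. The point $z(p)$ is fixed, with $\hat\alpha=1+p^2/2$ and $\hat m=p^2/2$. Both eigenvalues of $\Phi_p'(z(p))$ have modulus greater than $1$.*

*Proof.* At $z(p)$ we may take $(g^\pm)^2=2\pm p$. Then
$$\|g\|^2=4,\qquad g^TAs=6,\qquad s^TAs=\frac{2(2+p^2)}{p^2},\qquad g^TAg=4+\frac{6p^2}{2+p^2}.$$
These values give all assertions except the last.

For the last one we use slopes as coordinates. After scaling and reflecting, write
$$s=(1,T),\qquad g=\mu'(-T,1),\qquad g-As=-\mu(T_-,1),\qquad -g+bs\parallel(1,-T_+).$$
Here $\mu=(\lambda^-+\lambda^+T^2)/(T+T_-)$ and $\mu'=\lambda^+T-\mu$. The relations
$$z=\Big(\frac1{\mu T_-},\frac T\mu\Big),\qquad TT_-=\frac{z^+}{z^-},\qquad T^2=-\frac{\varphi(\lambda^+,z^+)}{\varphi(\lambda^-,z^-)}$$
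show that $z\leftrightarrow(T_-,T)$ is a local diffeomorphism. In these coordinates $\Phi_p$ is $(T_-,T)\mapsto(T,T_+)$.

The definitions of $T_+$ and $b$ give
$$\frac{1-TT_+}{T+T_+}=\frac b{\mu'}=\frac{2\mu'(1+T^2)-(\lambda^+-\lambda^-)T}{\lambda^-+\lambda^+T^2}.$$
Substituting $\mu'$, we obtain
$$\frac T{T+T_+}+\frac{2T}{T+T_-}=\frac{2T^2}{1+T^2}+\frac{\lambda^+T^2}{\lambda^-+\lambda^+T^2}.\tag{3.3}$$
At the fixed point, $T_-=T=T_+$ and $T^2=(2-p)/(2+p)$. The two terms on the right equal $(2-p)/2$ and $(1+p)/2$. If $\xi_-,\xi,\xi_+$ are the variations of the logarithms of the slopes, linearization gives
$$\tfrac14(\xi-\xi_+)+\tfrac12(\xi-\xi_-)=\big(\tfrac32-\tfrac34p^2\big)\xi.$$
The characteristic polynomial is therefore $X^2+3(1-p^2)X+2$. Nonreal roots have modulus $\sqrt2$. Real roots are negative with product $2$, and the polynomial equals $3p^2>0$ at $-1$, so both are less than $-1$. □

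Next we enter the zigzag. In the following lemma $A$ is the same planar matrix and $\omega=3p/(2+p^2)$. For $y=(h,\tau)$ with $|h|<1$ and $\tau>0$, take
$$g_1^\pm=\sqrt{\frac{1\pm h}2},\qquad\alpha_1=\frac{1+\omega^2\tau}{1+\omega h}.\tag{3.4}$$
Let $\Psi_p(y)$ be the pair $z$ describing the second MLS step, which is exact.

**Lemma 3.2.** *For all small $p$ there is a point $y^*$ at which $\Psi_p$ is a local diffeomorphism and $\Psi_p(y^*)=z(p)$. At this point, as $p\to0$,*
$$\alpha_1,\alpha_2\to1,\quad\frac{1-\alpha_1\lambda^\pm}\omega\to\mp1,\quad\frac{\|g_2\|}\omega\to1,\quad g_2^Tg_1=O(\omega^2),\quad\frac{\beta_2}{\omega^2}\to\frac13.\tag{3.5}$$

*Proof.* We work near $y^0=(0,2/(3+3\nu))$. From (3.4) and (1.3),
$$g_2^Tg_1=-\omega^2\tau,\qquad1-\alpha_1\lambda^\pm=\omega(h\mp1)+O(\omega^2),$$
$$\gamma_2=\omega^2(1-h^2)+O(\omega^3),\qquad\beta_2=\omega^2\big(1-h^2-(1+\nu)\tau\big)+O(\omega^3)>0.$$
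Also $-g_2^Td_2=\gamma_2+O(\omega^4)$ and $d_2^TAd_2=\gamma_2(1-\omega h)+O(\omega^4)$, so $\alpha_2=1+\omega h+O(\omega^2)$. Hence
$$\frac{g_3^\pm}{g_1^\pm}=(1-\alpha_2\lambda^\pm)(1-\alpha_1\lambda^\pm)-\alpha_2\beta_2\lambda^\pm=\omega^2(1+\nu)\tau+O(\omega^3).$$
The equation $\Psi_p(y)=z(p)$ means $g_3^\pm/g_2^\pm=\mp p$. After division by $\omega$ it becomes
$$\frac{(1+\nu)\tau}{h\mp1}+O(\omega)=\mp\frac{2+p^2}3.$$
The left sides are rational in $(\omega,h,\tau)$ and regular at $\omega=0$. At $p=0$ this system has the solution $y^0$, with nonsingular Jacobian. The implicit function theorem proves the lemma. □

We now set up the passage between zigzags. Let $\kappa\ge\kappa_0>1$ and $\eta>0$. Fix $p_0\le q(\kappa_0)/2$ so small that Lemma 3.2 applies, the quantities with nonzero limits in (3.5) have the signs of those limits, and (2.1) holds strictly at $y^*$. Write $\Psi=\Psi_{p_0}$.

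We shall choose a small radius $r$, then a large integer $J$, and finally a large integer $N\ge3$. All choices are uniform in $q\in[2p_0,1)$. The constants $C$, and those in $O(\cdot)$, are independent of $r,J,N,q,k$.

Put $p_j=p_0+j(q-p_0)/J$ and $\lambda_j^\pm=\lambda^\pm(p_j)$ for $0\le j\le J$. Let $A$ be the diagonal matrix with these $2J+2$ eigenvalues. For either sign, consecutive eigenvalues differ by an amount between $p_0/(3J)$ and $3/(2J)$. Define
$$j(k)=\min\{\lfloor k/N\rfloor,J\},\qquad\bar p_k=p_{j(k)},\qquad\bar\lambda_k^\pm=\lambda_{j(k)}^\pm.$$

By Lemma 3.1, the formula $|v|_p^2=\sum_{i\ge0}\|\Phi_p'(z(p))^{-i}v\|^2$ defines norms that depend smoothly on $p\in[p_0,1]$. In these norms the inverse Jacobians are strict contractions. By compactness there is $\theta<1$ such that, on neighborhoods of $z(p)$ of fixed size, the local inverses satisfy
$$|\Phi_p^{-1}(z)-z(p)|_p\le\theta|z-z(p)|_p.\tag{3.6}$$

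A *trial sequence* is a sequence $(y,z_2,z_3,\dots)$ such that
$$y\in B,\qquad|z_k-z(\bar p_k)|_{\bar p_k}\le r\quad(k\ge2).$$
Here $B$ is a closed disc about $y^*$, of radius $O(r)$, containing $\Psi^{-1}\{z:|z-z(p_0)|_{p_0}\le2r\}$.

Given a trial sequence, take $\alpha_1$ from (3.4) with $p=p_0$ and put $z_1^\pm=\alpha_1$. Define $(\alpha_k,m_k)$ for $k\ge2$ by the two equations
$$z_k^\pm=\alpha_k+m_k\varphi(\bar\lambda_k^\pm,z_{k-1}^\pm).\tag{3.7}$$
The two values of $\varphi$ have opposite signs, so the solution is unique. The numbers $\alpha_1,\alpha_2,m_2$ are within $O(r)$ of their positive planar values at $y^*$, and
$$(\alpha_k,m_k)=(1+\bar p_k^2/2,\ \bar p_k^2/2)+O(r+1/J),\qquad k\ge3.\tag{3.8}$$

Define polynomials in $\lambda$, and their ratios, by $P_1=1$, $S_1=\alpha_1$ and
$$P_{k+1}=P_k-\lambda S_k,\qquad S_{k+1}=\alpha_{k+1}P_{k+1}+m_{k+1}S_k,\qquad Q_k=\frac{P_{k+1}}{P_k},\qquad\chi_k=\frac{S_k}{P_k}.$$
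Finally, define positive weights by
$$a_0^\pm=1,\qquad a_j^\pm|P_{jN}(\lambda_j^\pm)|=a_{j-1}^\pm|P_{jN}(\lambda_{j-1}^\pm)|.\tag{3.9}$$
With these weights, coordinate $j$ overtakes coordinate $j-1$ at time $jN$.

**Lemma 3.3.** *Let $r$ and $1/J$ be small enough. Then (3.9) is well defined, and there is $\vartheta\in(0,1)$, depending on $J$ but not on $N$ or $q$, with the following properties. They hold for every trial sequence and either sign, which we omit. In (i) and (ii), $k\ge2$ and $j=j(k)$.*

*(i) If $|i-j|\le1$, then $|\chi_k(\lambda_i)-z_k|\le C/J$. If $j=J$, then $|\chi_k(\lambda_J)-z_k|\le C\vartheta^{k-JN}$.*

*(ii) We have*
$$\frac{a_i(|P_k(\lambda_i)|+|S_{k-1}(\lambda_i)|)}{a_j|P_k(\lambda_j)|}\le\begin{cases}C\vartheta^{iN-k},&i>j,\\ C\vartheta^{k-(i+1)N},&i<j.\end{cases}$$

*(iii) $C^{-2J^2N}\le a_i\le\vartheta^{N-1}$ for $i\ge1$. Also $Q_k(t)\ge1/C$ and $|\chi_k(t)|\le C$ for all $k\ge1$.*

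*Proof.* **Step 1: the outer intervals.** Fix a small $\varepsilon>0$, before choosing $r$ and $J$. The intervals
$$I_k^-=[0,\bar\lambda_k^-+\varepsilon],\qquad I_k^+=[\bar\lambda_k^+-\varepsilon,2]$$
shrink as $k$ increases. The recurrences give
$$Q_k=1+m_k-\alpha_k\lambda-\frac{m_k}{Q_{k-1}},\qquad Q_k'=-\alpha_k+\frac{m_kQ_{k-1}'}{Q_{k-1}^2}.\tag{3.10}$$

We claim that $\mp Q_1\ge1/C$ on $I_1^\pm$ and that $\mp Q_k\ge0.9\bar p_k$ on $I_k^\pm$ for $k\ge2$. For $k=1,2$ this holds near $\lambda_0^\pm$ by Lemma 3.2. It extends to the whole intervals because $Q_1$ and $Q_2$ decrease there. For $k\ge3$, induction and (3.8) give
$$\mp Q_k\ge\big(\tfrac32-\tfrac59\big)\bar p_k-O(\varepsilon+r+1/J)\ge0.9\bar p_k.$$

In particular $m_k/Q_{k-1}^2\le0.7$ for $k\ge3$. From (3.10), on $I_k^\pm$,
$$1/C\le|Q_k|\le C,\qquad1/C\le-Q_k'\le C,\qquad|\chi_k|\le C.\tag{3.11}$$
The last bound uses $\chi_k=(1-Q_k)/\lambda$ and $Q_k(0)=1$. Thus (3.9) is well defined. By (3.11) and the spacing of the eigenvalues, there is $\vartheta\in[0.7,1)$ such that
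$$|Q_k(\lambda_{i-1})|\le\vartheta|Q_k(\lambda_i)|\qquad\text{whenever }\lambda_{i-1}\in I_k.\tag{3.12}$$
Together with (3.9), this gives
$$a_i|P_k(\lambda_i)|\le\vartheta^{iN-k}a_{i-1}|P_k(\lambda_{i-1})|,\qquad1\le k\le iN.$$
This inequality and (3.11) prove (iii) and the case $i>j$ of (ii).

**Step 2: proof of (i).** We have $\chi_1=z_1$ and $\chi_k=\alpha_k+m_k\varphi(\lambda,\chi_{k-1})$. Subtract (3.7) and use
$$\varphi(\lambda,\chi)-\varphi(\lambda',z)=\frac{\chi-z+(\lambda-\lambda')\chi z}{(1-\lambda\chi)(1-\lambda'z)}.$$
For $\lambda\in I_k$ this gives $|\chi_k(\lambda)-z_k|\le0.7|\chi_{k-1}(\lambda)-z_{k-1}|+C|\lambda-\bar\lambda_k|$. Therefore
$$|\chi_k(\lambda)-z_k|\le C\sum_{l=2}^k0.7^{k-l}|\lambda-\bar\lambda_l|.$$
If $|i-j|\le1$, then $\lambda_i\in I_k$ and $|\lambda_i-\bar\lambda_l|\le C(k-l+1)/J$. If $\lambda=\lambda_J$, the terms with $l\ge JN$ vanish. This proves (i).

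**Step 3: the case $i<j$ of (ii).** Put $\Pi_k=a_{j(k)}|P_k(\bar\lambda_k)|$. By (3.9) and (i),
$$\Pi_{k+1}/\Pi_k=|Q_k(\bar\lambda_k)|=\bar p_k+O(r+1/J).$$
Consider $Y_k=a_i(P_k(\lambda_i),S_{k-1}(\lambda_i))^T/\Pi_k$. Its first entry has modulus $1$ at $k=(i+1)N$. By (3.11) and (3.12), $\|Y_k\|\le C\vartheta^{k-(i+1)N}$ up to and including the first $k$, if any, with $\lambda_i\notin I_k$.

From then on, $\lambda_i\in[\bar\lambda_k^-+\varepsilon,\bar\lambda_k^+-\varepsilon]$ and $Y_{k+1}=\big(W(\bar p_k,\lambda_i)+O(r+1/J)\big)Y_k$, where
$$W(p,\lambda)=\frac1p\begin{pmatrix}1-(1+p^2/2)\lambda&-p^2\lambda/2\\1+p^2/2&p^2/2\end{pmatrix}.$$
On the compact set $p\in[p_0,1]$, $\lambda\in[\lambda^-(p)+\varepsilon,\lambda^+(p)-\varepsilon]$, we have $\det W=1/2$ and $|\operatorname{tr}W|\le3/2-\varepsilon$. The spectral radius is thus uniformly less than $1$, and $\|W^l\|\le1/4$ on this set for some fixed $l$. For small $r$ and $1/J$, it follows that $\|Y_{k+l}\|\le\frac12\|Y_k\|$. Increasing $\vartheta$ to at least $2^{-1/l}$ completes the proof. □

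**Theorem 3.4.** *Let $u\ge1$, $\nu\ge0$, $0<\eta<1$ and $\kappa=M/t\ge\kappa_0>1$. There are an $n\times n$ diagonal matrix $A$ with extreme eigenvalues $t$ and $M$, and a nonterminating MLS run satisfying Assumption Q, such that*
$$\lim_{k\to\infty}\frac{\|g_{k+1}\|}{\|g_k\|}=q(\kappa),\qquad f(x_k)\ge e^{-K/\kappa}q(\kappa)^{2(k-1)}f(x_1)\quad(k\ge1).\tag{3.13}$$
*The numbers $n$ and $K$ depend only on $\eta$, $u$, $\nu/(t+M)$ and $\kappa_0$.*

*Proof.* **Step 1: comparison with the planar maps.** Take a trial sequence. For $k\ge3$ consider vectors $g,s$ with coordinates
$$g_i^\pm=\xi^\pm a_i^\pm P_k(\lambda_i^\pm),\qquad s_i^\pm=-\xi^\pm a_i^\pm S_{k-1}(\lambda_i^\pm),\qquad\xi^\pm>0.\tag{3.14}$$
By (3.7),
$$\frac{S_{k-1}(\lambda)}{P_k(\lambda)}-\varphi(\bar\lambda_k^\pm,z_{k-1}^\pm)=\frac{\chi_k(\lambda)-z_k^\pm}{m_k}.$$
Compute $g^Ts$, $g^TAg$, $g^TAs$ and $s^TAs$ over the coordinates of one sign, and divide by the corresponding part of $\|g\|^2$. By Lemma 3.3, the results differ by $O(1/J+J\vartheta^N)$ from those for a single coordinate with eigenvalue $\bar\lambda_k^\pm$ and $s=-\varphi(\bar\lambda_k^\pm,z_{k-1}^\pm)g$. Choose $N$ so that $J\vartheta^N\le1/J$.

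The two parts of $g^Ts$ have opposite signs, so exactly one ratio $\xi^+/\xi^-$ gives $g^Ts=0$. For this ratio (3.2) holds, and (3.1) defines numbers $\hat\alpha_k,\hat m_k$ within $O(1/J)$ of their planar values. Put
$$\hat z_k^\pm=\hat\alpha_k+\hat m_k\varphi(\bar\lambda_k^\pm,z_{k-1}^\pm).\tag{3.15}$$
Then $\hat z_k=\Phi_{\bar p_k}(z_{k-1})+e_k$ with $\|e_k\|\le C/J$.

For $k\ge JN$, the same comparison, keeping only the coordinates $i=J$, gives
$$\|e_k\|\le C'\vartheta^{k-JN}.\tag{3.16}$$
Here and below $C'$ may depend on $J$ and $N$, but not on $q$ or $k$.

For $k=2$, let $g_1$ have the coordinates $a_i^\pm\sqrt{(1\pm h)/2}$ and put $x_1=A^{-1}g_1$. Take the first step with length $\alpha_1$. Write the following exact MLS step as $s_2=-\hat\alpha_2g_2+\hat m_2s_1$, and define $\hat z_2$ by (3.15). By Lemma 3.3(iii), these two steps tend uniformly to the planar ones as $N\to\infty$. For small $r$ and large $N$, therefore, (2.1) holds and $\hat z_2=\Psi(y)+e_2$ with $\|e_2\|\le1/J$.

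**Step 2: a true run.** Map each trial sequence to the sequence
$$y^{\rm new}=\Psi^{-1}(z_2-e_2),\qquad z_{k-1}^{\rm new}=\Phi_{\bar p_k}^{-1}(z_k-e_k)\quad(k\ge3).$$
For large $J$ we have $y^{\rm new}\in B$. By (3.6) and $|\bar p_k-\bar p_{k-1}|\le1/J$, we also have
$$|z_{k-1}^{\rm new}-z(\bar p_{k-1})|_{\bar p_{k-1}}\le\theta r+C/J\le r.$$
Thus trial sequences are mapped to trial sequences. They form a compact convex set in the product topology. The map is continuous because each $e_k$ depends continuously on finitely many entries. By the Schauder–Tychonoff theorem it has a fixed point. There $\hat z_k=z_k$, so (3.7) and (3.15) give $(\hat\alpha_k,\hat m_k)=(\alpha_k,m_k)$ for all $k\ge2$.

Start the MLS method from the corresponding $x_1$ and $\alpha_1$, and use exact steps afterwards. We claim that $g_k=P_k(A)g_1$ and $s_k=-S_k(A)g_1$. This is true for $k\le2$. Suppose that it holds up to $k-1\ge2$. Then $(g_k,s_{k-1})$ has the form (3.14), and $g_k^Ts_{k-1}=0$ by exactness. By uniqueness of the ratio $\xi^+/\xi^-$, this pair is a multiple of the one used in Step 1. Hence $s_k=-\alpha_kg_k+m_ks_{k-1}$, which proves the claim.

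**Step 3: the rate.** For $k\ge JN$, (3.6) gives
$$|z_k-z(q)|_q\le\theta|z_{k+1}-z(q)|_q+C\|e_{k+1}\|.$$
The sequence $z_k$ is bounded. Iterating this inequality and using (3.16), we get $|z_k-z(q)|_q\le C'\vartheta^{k-JN}$. By Lemma 3.3(i), $\chi_k(\lambda_J^\pm)-z^\pm(q)$ obeys the same kind of bound, so $Q_k(\lambda_J^\pm)\to\mp q$. All other coordinates become negligible by Lemma 3.3(ii). This proves the limit in (3.13).

Using Lemma 3.3(iii) for $k<JN$, we also obtain $\sum_{k\ge1}|\chi_k(t)-z^-(q)|\le C'$. Now $Q_k(t)-q=-t(\chi_k(t)-z^-(q))$, and both $Q_k(t)$ and $q$ are at least $1/C$. Hence
$$P_k(t)\ge e^{-C't}q^{k-1}.$$
Let $c$ be the coordinate of $g_1$ belonging to $t$. We have $c\ge1/C'$ and $\|g_1\|\le C'$, and every other eigenvalue is at least $p_0/(3J)$. Therefore
$$f(x_1)\le(1+C't)\frac{c^2}{2t},\qquad f(x_k)\ge P_k(t)^2\frac{c^2}{2t}.$$
Since $t\le2/\kappa$, (3.13) follows, with $n=2J+2$. □

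The initial error can also be moved from the line search into the function.

**Corollary 3.5.** *Let $0<\epsilon<t<M$. There are a matrix $A$ with extreme eigenvalues $t$ and $M$, a $C^\infty$ function $\tilde f$ with $\sup_x\|\nabla^2\tilde f(x)-A\|\le\epsilon$, and a starting point for which the MLS method with all steps exact satisfies $\|g_{k+1}\|/\|g_k\|\to q(M/t)$. The dimension may depend on $\epsilon$, $t$ and $M$.*

*Proof.* Take the runs of Theorem 3.4 with $p_0\to0$. For each $p_0$, choose $r$ so small and $N$ so large that, by (3.5),
$$\|g_1\|\to1,\quad\|(A-I)g_1\|\to0,\quad\|g_2\|\to0,\quad\frac{g_1^Tg_2}{\|g_2\|}\to0,\quad\frac{\beta_2}{\gamma_2}\to\frac13.$$
Let $g^\perp$ be the component of $g_1$ orthogonal to $g_2$, and put
$$c=1+\frac{\beta_2g_1^Tg_2}{\gamma_2},\qquad\tilde g=\frac{c\gamma_2}{\beta_2\|g^\perp\|^2}g^\perp,\qquad\tilde x=x_2+\tilde g,\qquad e=\tilde g-A\tilde x.$$
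Then $c\to1$, $\|\tilde g-3g_1\|\to0$, $\|e\|\to0$, and $d_2/c=-g_2-\gamma_2\tilde g/\|\tilde g\|^2$.

Fix a smooth function $\psi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Define
$$\tilde f(x)=f(x)+\psi(\|x-\tilde x\|^2)\,e^T(x-\tilde x).$$
The Hessian changes by $O(\|e\|)$, uniformly in the dimension. For small $p_0$ the required bound holds, so $\tilde f$ is uniformly convex.

Since $f(\tilde x)-f(x_2)\to9/2$ and $\|A\tilde x\|\to3$, convexity gives $f>f(x_2)$ on the closed unit ball about $\tilde x$. Hence $\nabla\tilde f(x_k)=g_k$ for $k\ge2$, while $\nabla\tilde f(\tilde x)=\tilde g\perp g_2$. The exact step from $\tilde x$ therefore reaches $x_2$, and the next direction is $d_2/c$. The product $\beta_{k+1}d_k$ is unchanged by positive scaling of $d_k$, so the run continues through $x_3,x_4,\dots$. □

## 4. The Upper Bound

In Lemmas 4.1–4.3 we consider any nonterminating recurrence (2.2) with $g_2^Tw_2=-1$ and $0<\rho_k\le1$. Let $\zeta>0$ lie outside $[t,M]$ and put $R=(A-\zeta I)^{-1}$. Let $\iota=1$ if $\zeta<t$ and $\iota=-1$ if $\zeta>M$, so that $\iota R$ is positive definite.

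For vectors $g,w$, define quadratic forms in two real variables by
$$G(a,b)=\zeta(bg-aw)^TR(bg-aw)+a^2\|w\|^2,\qquad F(a,b)=G(a,b)+ab.$$
The discriminant of $F$ is
$$D(\zeta;g,w)=(1-2\zeta g^TRw)^2-4\zeta(g^TRg)(w^TARw).$$
We write $D_k(\zeta)=D(\zeta;g_k,w_k)$. Resolvent expressions of this kind are familiar as invariants of integrable maps; compare [13].

If $\zeta>M$, then $\zeta R\preceq-I$. Consequently
$$G\ge0\quad(\zeta<t),\qquad G\le-b^2\|g\|^2+2ab\,g^Tw\quad(\zeta>M).\tag{4.1}$$

**Lemma 4.1.** *For $k\ge2$, we have $1-D_{k+1}(\zeta)\le\rho_k(1-D_k(\zeta))$.*

*Proof.* Split an iteration into three operations, acting also on $(a,b)$:

* (S1) $g\leftarrow g+\Delta Aw$ and $a\leftarrow a+\zeta\Delta b$, starting from $g^Tw=-1$ and $\Delta w^TAw=1$;
* (S2) $w\leftarrow\rho w$ and $b\leftarrow\rho b$, starting from $g^Tw=0$;
* (S3) $w\leftarrow w-g/\|g\|^2$ and $b\leftarrow b-a/\|g\|^2$, starting from $g^Tw=0$.

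Put $e=bg-aw$. Operation (S1) adds $\Delta b(A-\zeta I)w$ to $e$. It therefore changes $\zeta e^TRe$ by
$$-\zeta\Delta b^2-(2\zeta\Delta ab+\zeta^2\Delta^2b^2)\|w\|^2,$$
and it changes $a^2\|w\|^2+ab$ by the opposite amount. Operation (S3) preserves both $e$ and $a^2\|w\|^2+ab$. Thus (S1) and (S3) preserve the value of $F$. They act on $(a,b)$ with determinant $1$, so they preserve $D$.

For (S2), write $1-D=4\zeta g^TRw-\operatorname{disc}G$. By (4.1), $\iota G\ge0$ when $g^Tw=0$, so $-\operatorname{disc}G\ge0$. Replacing $w$ by $\rho w$ multiplies the first term by $\rho$ and the second by $\rho^2\le\rho$. □

**Lemma 4.2.** *Suppose that $D_{k_0}(\zeta)>0$. There are real numbers $a_k,b_k$, $k\ge k_0$, satisfying*
$$a_{k+1}=a_k+\zeta\Delta_kb_k,\qquad b_{k+1}=\rho_kb_k-a_{k+1}/\gamma_{k+1},\tag{4.2}$$
*such that $a_kb_k<0$, $\iota a_ka_{k+1}>0$, and $|g_k^TRg_k|/a_k^2$ is nonincreasing.*

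*Proof.* Let $a_{k_0}=1$, and let $b_{k_0}$ be the stationary point of $F(1,\cdot)$. Denote the value of $F$ at $(g_k,w_k,a_k,b_k)$ by $F_k$. Then
$$F_{k_0}=-\frac{D_{k_0}(\zeta)}{4\zeta g_{k_0}^TRg_{k_0}},$$
so $\iota F_{k_0}<0$. Operation (S2) replaces $F$ by $\rho F-\rho(1-\rho)G$, where $\iota G\ge0$. Hence $\iota F_k<0$ for all $k\ge k_0$. Applying (4.1) before and after (S1) gives $a_kb_k<0$ and $\iota a_{k+1}b_k<0$. Thus $\iota a_ka_{k+1}>0$.

Put $e_k=b_kg_k-a_kw_k$ and $h_k=a_kw_k-\zeta Re_k=R(a_kAw_k-\zeta b_kg_k)$. From (2.2) and (4.2),
$$\frac{g_{k+1}}{a_{k+1}}-\frac{g_k}{a_k}=\frac{\Delta_k(A-\zeta I)h_k}{a_ka_{k+1}},\qquad h_{k+1}=\rho_kh_k-\frac{a_{k+1}g_{k+1}}{\gamma_{k+1}}.\tag{4.3}$$
Moreover $h_k^Te_k=-F_k$, and so $h_k^T(A-\zeta I)h_k=a_ka_{k+1}/\Delta_k+\zeta F_k$.

Let $\psi_k=g_k^Th_k/a_k$ and $\psi_k'=g_{k+1}^Th_k/a_{k+1}$. Then (4.3) gives
$$\psi_k'=\psi_k+1+\frac{\zeta\Delta_kF_k}{a_ka_{k+1}}\le\psi_k+1,\qquad\psi_{k+1}=\rho_k\psi_k'-1.$$
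The choice of $b_{k_0}$ means $2\zeta g_{k_0}^TRe_{k_0}=-1$, so $\psi_{k_0}=-1/2$. By induction, $\psi_k\le-1/2$ and $\psi_k'\le1/2$. Using (4.3) again,
$$\iota\left(\frac{g_{k+1}^TRg_{k+1}}{a_{k+1}^2}-\frac{g_k^TRg_k}{a_k^2}\right)=\frac{\Delta_k(\psi_k+\psi_k')}{|a_ka_{k+1}|}\le0.\qquad\square$$

**Lemma 4.3.** *Let $0<\ell<t$ and $L>M$, and suppose that $D_{k_0}(\ell)>0$ and $D_{k_0}(L)>0$. Let $0<\rho\le1$ and $\bar q=q_\rho(L/\ell)$. There is $C=C(\ell,t,M,L,\rho)$ such that*
$$\gamma_k\le C\gamma_j\bar q^{\,2(k-j)}\max\Big\{1,\prod_{i=j}^{k-1}\frac\rho{\rho_i}\Big\},\qquad k\ge j\ge k_0.\tag{4.4}$$

*Proof.* Since $f$ decreases, $\gamma_{j+1}\le\kappa\gamma_j$. We may therefore assume that $m=k-j-1\ge1$. Since $g_j^Tw_j=-1$, we also have
$$\Delta_j\le\gamma_j/t.\tag{4.5}$$

Apply Lemma 4.2 twice. Put $U_i=a_{i+1}/a_i$ for $\zeta=\ell$, and $V_i=-a_{i+1}/a_i$ for $\zeta=L$. Then $0<U_i<1$ and $V_i>0$. Eliminating $b_i$ from (4.2) gives
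$$\frac1{\gamma_{i+1}}=\frac{1-U_{i+1}}{\ell\Delta_{i+1}}-\rho_i\frac{U_i^{-1}-1}{\ell\Delta_i}=\frac{1+V_{i+1}}{L\Delta_{i+1}}+\rho_i\frac{1+V_i^{-1}}{L\Delta_i}.\tag{4.6}$$
In particular, $\gamma_k\le L\Delta_k$.

In this proof let $\theta=L/(L+\ell)$ and $\omega=2\theta-1$. Define
$$\Gamma_i=\omega-\theta U_i-(1-\theta)V_i,\qquad\Lambda_i=\frac\theta{U_i}+\frac{1-\theta}{V_i}-\omega\ge1-\theta.$$
Equation (4.6) says that $\Gamma_{i+1}/\Delta_{i+1}=\rho_i\Lambda_i/\Delta_i$. Hence $0<\Gamma_i<1$ for $i>k_0$, and
$$\frac{\Delta_k}{\Delta_j}\prod_{i=j}^{k-1}\rho_i=\frac{\Gamma_k}{\Lambda_j}\prod_{i=j+1}^{k-1}\frac{\Gamma_i}{\Lambda_i}.\tag{4.7}$$

Put $y_i=U_i^\theta V_i^{1-\theta}$. For $i>k_0$, the weighted arithmetic–geometric mean inequality gives $y_i<\omega$ and
$$\frac{\Gamma_i}{\Lambda_i}\le H(y_i),\qquad H(y)=\frac{y(\omega-y)}{1-\omega y}.$$
The function $\ln H(e^s)$ is concave for $e^s<\omega$, because its derivative is $1-\sum_{l\ge1}(\omega^{-l}-\omega^l)e^{ls}$. Let $y$ be the geometric mean of $y_{j+1},\dots,y_{k-1}$. Jensen's inequality, (4.5) and (4.7) give
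$$\gamma_k\prod_{i=j}^{k-1}\rho_i\le C\gamma_jH(y)^m.\tag{4.8}$$
The monotonicity in Lemma 4.2 bounds $\gamma_k/\gamma_{j+1}$ by both $C\prod_{i=j+1}^{k-1}U_i^2$ and $C\prod_{i=j+1}^{k-1}V_i^2$. Therefore
$$\gamma_k\le C\gamma_jy^{2m}.\tag{4.9}$$

If $y\le\bar q$, then (4.9) proves (4.4). Suppose that $y>\bar q$. The derivative $H'(y)$ has the sign of $\omega-2y+\omega y^2$, so $H$ decreases on $[q_1(L/\ell),\omega)$. This interval contains $\bar q$. By (1.4), $H(y)\le H(\bar q)=\rho\bar q^2$, and (4.8) proves (4.4). □

Let MLS⁺ denote the method obtained by replacing $|g_{k+1}^Tg_k|$ in (1.3) with $\max\{0,g_{k+1}^Tg_k\}$. This is the truncation used in the hybrid method of Hu and Storey [14].

**Lemma 4.4.** *Suppose that Assumption Q holds for the MLS or MLS⁺ method and that $g_2\ne0$. Then $D_2(\zeta)=1+O(\eta)$ as $\eta\to0$, with constants depending only on $\zeta,t,M,u,\nu$.*

*Proof.* Normalize $\|g_1\|=1$ and put $\tau=g_2^Tg_1$, so that $|\tau|\le\eta\min\{1,\|g_2\|\}$. Let $g^*$ be the gradient after an exact first step, and let $d^*=-g^*-\|g^*\|^2g_1$. Then $\|g^*\|\le\sqrt\kappa$ and $g_2=\tau g_1+(1-\tau)g^*$.

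For both methods $\beta_2=\gamma_2+O(|\tau|)$. Thus $g_2-g^*$ and $d_2-d^*$ are $O(\eta\|g_2\|)$. It follows that $(g_2/\|g^*\|,\|g^*\|w_2)$ is within $O(\eta)$ of the bounded pair $(g^*/\|g^*\|,d^*/\|g^*\|)$.

The value of $D$ is unchanged by $(g,w)\mapsto(cg,w/c)$. The pair $(g^*,d^*/\|g^*\|^2)$ arises from $(g_1,0)$ by (S3), (S1), (S3), so it has $D=1$. Finally, $D$ is Lipschitz on bounded sets, uniformly in the dimension. □

**Theorem 4.5.** *There is $\eta_0=\eta_0(t,M,u,\nu)\in(0,1)$ such that every nonterminating MLS run satisfying Assumption Q with $\eta\le\eta_0$ has*
$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le q(\kappa).$$
*Consequently, for each $\eta\in(0,\eta_0]$, the maximum of this factor over all dimensions and all such runs is exactly $q(\kappa)$.*

*Proof.* Since $q_1(\kappa)<q(\kappa)$, we can fix $\ell_0\in(0,t)$ and $L_0>M$ with $q_1(L_0/\ell_0)\le q(\kappa)$. By Lemma 4.4, choose $\eta_0$ so that $D_2(\ell_0)$ and $D_2(L_0)$ are positive. In case (a) of Theorem 2.1, the bound follows from Lemma 4.3 with $\rho=1$.

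In case (b), take any $\ell\in(0,t)$ and $L>M$, and put $\bar q=q(L/\ell)$. Since $\rho_2\cdots\rho_k\to0$, Lemma 4.1 gives an index $k_0$ with $D_{k_0}(\ell)>0$ and $D_{k_0}(L)>0$. Apply Lemma 4.3 with $\rho=1/2$ and $j=k_0$. The product in (4.4) equals $E_{k_0}/E_k$. As $E_k\le M/4$, we obtain
$$\gamma_kE_k\le C_1\bar q^{\,2k},\qquad k\ge k_0,$$
where the constants may now depend on the run.

If $j\ge k_0$ and $\rho_j<1/2$, then by (4.5)
$$\gamma_{j+1}<2\Delta_jE_j\le2\gamma_jE_j/t\le C_2\bar q^{\,2(j+1)}.$$
Given $k>k_0$, let $j$ be the last index in $[k_0,k-1]$ with $\rho_j<1/2$, and apply (4.4) from $j+1$ to $k$. If there is no such index, apply it from $k_0$ to $k$. In either case the maximum in (4.4) equals $1$, so $\gamma_k\le C_3\bar q^{\,2k}$.

Letting $\ell\to t$ and $L\to M$ proves the bound. Theorem 3.4 shows that it is attained. □

The last result shows that the slowdown is caused by the absolute value in the numerator.

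**Theorem 4.6.** *For each $q'>q_1(\kappa)$ there is $\eta_1=\eta_1(q',t,M,u,\nu)>0$ such that every nonterminating MLS⁺ run satisfying Assumption Q with $\eta\le\eta_1$ has $\limsup_k\|g_k\|^{1/k}\le q'$.*

*Proof.* If $E_k\ge0$, then $\rho_k=1$ and (2.3) gives $E_{k+1}=E_k$. If $E_k<0$, then (2.3) gives $E_{k+1}=0$. Thus $\rho_k=1$ for $k\ge3$. Also $\rho_2>0$, since otherwise the run would terminate. Choose $\ell\in(0,t)$ and $L>M$ with $q_1(L/\ell)\le q'$, and apply Lemmas 4.4 and 4.3 with $\rho=1$. □

## 5. Numerical Values

Table 1 lists $\ln10/\ln(1/q_\rho)$, the asymptotic number of iterations per decimal digit of $\|g_k\|$. The entries are evaluated from (1.4) and are not experimental results.

**Table 1:** Iterations per digit on quadratics.

| Factor | $\kappa=10$ | $\kappa=10^2$ | $\kappa=10^4$ |
|---|---|---|---|
| Steepest descent, worst case ($q_0$) | 11.5 | 115 | 11513 |
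| MLS after one small error, worst case ($q_{1/2}$) | 5.7 | 41.2 | 3841 |
| MLS⁺, upper bound as $\eta\to0$ ($q_1$) | 3.5 | 11.5 | 115 |

For $\kappa=10$ the limiting zigzag can be checked by hand. With $A=\operatorname{diag}(1,10)$, it is
$$g_k=\big(\tfrac23\big)^k\big(1,(-1)^k\sqrt2\big),\qquad d_k=-\big(\tfrac23\big)^k\big(\tfrac32,(-1)^k\tfrac{3\sqrt2}4\big),\qquad\alpha_k=\beta_k=\tfrac29.$$

By Theorem 3.4, no choice of $u,\nu,\delta,\sigma$ allowed in [3] gives a dimension-independent convergence factor smaller than $q(\kappa)$ for all strong Wolfe steps, even on quadratics. For large $\kappa$, the best speedup that can be guaranteed over the worst case of exact steepest descent is thus at most about three. We have not determined the smallest dimension in which this occurs for a given $\eta$.
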